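# A NECESSARY AND SUFFICIENT CONDITION FOR THE EXISTENCE OF OPTIMAL POLICIES FOR DISCOUNTED PIECEWISE DETERMINISTIC MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a piecewise deterministic Markov process with boundary jumps, controlled by selecting trajectory segments from a compact family. The length of a segment and the jump rate along it may be controlled, subject to continuity and local boundedness assumptions. The jump kernels are not controlled. Under discounting, optimal policies exist for all weakly continuous jump kernels and all nonnegative lower semicontinuous stage costs if and only if at least one of two conditions holds. The first is that the boundary hitting time of a chain of segments is jointly continuous in the initial state and the segments. The second is that, from each initial state, the discounted law of the position of the first jump is setwise continuous in the segments. Either condition gives a stationary optimal policy and convergence of the dynamic programming algorithm, and the first does so without discounting. The one-stage transition measure need not be continuous. For a capacity expansion model with a minimum investment rate, the criterion reduces to an integral test.

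**Key words.** piecewise deterministic Markov process, dynamic programming, existence of optimal policies, capacity expansion

**AMS subject classifications.** 93E20, 90C40, 60J76

## 1. Introduction

This paper determines which families of trajectories guarantee an optimal policy for a discounted piecewise deterministic Markov process (PDP). A PDP moves deterministically in the interior $E_o$ of its state space. It jumps at random times according to a kernel $q_o$, and on reaching the boundary $E_\delta$ according to a kernel $q_\delta$. The standard reference is Davis [9].

Almudevar [1] formulated the control of a PDP as a discrete time problem whose decisions are trajectory segments. His main theorem [1, Theorem 2.1] gives weak continuity of the transition measure $Q$. A stationary optimal policy and convergence of value iteration then follow from Bertsekas and Shreve [5]. The theorem requires weakly continuous jump kernels, a bounded continuous jump rate, and two boundary assumptions. By his (B.4), the state-action pairs that reach the boundary form a closed set, as do those that do not. By his (B.5), the hitting time is continuous on the first set. As he points out, these assumptions are restrictive. On a connected state-action space, (B.4) forces either all segments or none to reach the boundary.

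Other work on controlled flows with boundary jumps imposes transversality or nondegeneracy at the boundary (Vermes [15], Davis [9], Davis and Farid [11], Bandini [2]). Forwick, Schäl, and Schmitz [12] and Bäuerle and Rieder [4] allow unbounded data, but no boundary jumps. Costa and Dufour [7] and Costa, Dufour, and Piunovskiy [8] allow boundary jumps, but no control of the flow. Guo and Zhang [13] treat unbounded and vanishing rates, again for an uncontrolled flow. The existence theorems in this literature give sufficient conditions. They generally follow one of the two schemes of Schäl [14], which ask for joint weak continuity or for setwise continuity in the action.

Our main result, Theorem 3.1, is that these two schemes exhaust the possibilities once they are applied to chains of segments. We formulate two conditions, (W) and (S). Under the standing assumptions of section 2 and with discounting, optimal policies exist for all weakly continuous kernels and nonnegative lower semicontinuous stage costs exactly when (W) or (S) holds. The assumptions of [1] imply (W). However, (W) also holds in models where $Q$ is discontinuous and the boundary is reached at zero speed.

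The sufficiency proof combines Schäl's arguments with the reduction to jump times in [9], followed by a passage back to single segments. The principal new part is necessity, for which we know of no earlier counterpart. Unlike several of the papers above, we do not allow control of the jump kernels.

Section 2 defines the model and characterizes the continuity of $Q$. Section 3 proves the main theorem, and section 4 applies it to capacity expansion. Section 5 discusses the scope of the results.

## 2. The imbedded decision process and its routes

Let $E\subset\mathbb R^p$ be a Borel set, let $E_\delta$ be closed in $E$, and put $E_o=E\setminus E_\delta$. Each action $\alpha\in A$ has a length $\ell(\alpha)\in(0,\infty]$ and a continuous path $\alpha(\cdot):[0,\infty)\to\mathbb R^p$ with $\alpha(0)=0$. Different actions may share a path. Let $\Gamma\subset E\times A$ be the state-action space, with sections $A_x$, and put $\Gamma_o=\Gamma\cap(E_o\times A)$. For $\gamma=(x,\alpha)\in\Gamma$ define
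$$\xi_\gamma(t)=x+\alpha(t),\qquad B(\gamma)=\inf\{t\le \ell(\alpha):\xi_\gamma(t)\in E_\delta\},\qquad t_f(\gamma)=\min\{B(\gamma),\ell(\alpha)\},$$
where $\inf\emptyset=\infty$. We require $\xi_\gamma(t)\in E$ for finite $t\le t_f(\gamma)$. If $t_f(\gamma)<\infty$, the end point is $y(\gamma)=\xi_\gamma(t_f(\gamma))$.

Jumps occur at a rate $\lambda_\gamma(t)\geq0$, which is Borel in $(\gamma,t)$ and is set to zero for $t\ge t_f(\gamma)$. Given a discount rate $\eta\ge0$, put
$$\Lambda_\gamma(t)=\int_0^t\lambda_\gamma(t')\,dt',\qquad \sigma_\gamma(t)=\exp(-\eta t-\Lambda_\gamma(t)).$$
The following assumptions are in force throughout.

**(H.1)** $A$ is a compact metric space, $\ell$ is continuous, $\Gamma$ is closed in $E\times A$, and $A_x\neq\emptyset$ for $x\in E_o$.

**(H.2)** Either (a) convergence in $A$ implies locally uniform convergence of paths, or (b) it implies pointwise convergence, $\ell$ is constant, and every $\xi_\gamma$ is constant from time $B(\gamma)$ on.

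**(H.3)** If $\gamma_k\to\gamma$ in $\Gamma$, then $\Lambda_{\gamma_k}(t)\to\Lambda_\gamma(t)$ for $t<t_f(\gamma)$, and the $\lambda_{\gamma_k}$ are uniformly bounded on bounded time intervals.

Case (b) is the setting of [1]. Assumption (H.3) holds if $\lambda_\gamma(t)=\lambda(\xi_\gamma(t),\alpha)$ with $\lambda$ continuous and bounded. In case (a), boundedness on bounded sets is enough. We write $\ell_0=\min\{1,\min_A\ell\}>0$ and $\rho=e^{-\eta\ell_0}$, and abbreviate "lower semicontinuous" to l.s.c.

Let $Z$ be the topological disjoint union of $E_o$ and $E_\delta$. The kernels $q_o,q_\delta$ form one stochastic kernel $q$ from $Z$ to $E_o$, which is weakly continuous exactly when both of them are. Define
$$\nu^o_\gamma(K)=\int_0^{t_f(\gamma)}I\{\xi_\gamma(t)\in K\}\lambda_\gamma(t)\sigma_\gamma(t)\,dt,\qquad 
\nu_\gamma=\nu_\gamma^o+I\{B(\gamma)<\infty\}\,\sigma_\gamma(B(\gamma))\,\delta_{y(\gamma)},$$
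$$s(\gamma)=I\{B(\gamma)=\infty,\ \ell(\alpha)<\infty\}\,\sigma_\gamma(\ell(\alpha)),\qquad d(\gamma)=\int_0^{t_f(\gamma)}\eta\,\sigma_\gamma(t)\,dt.$$
Regard discounting as killing. Then $\nu_\gamma$ is the law of the position at which a jump ends the stage, $s(\gamma)\le\rho$ is the probability of completing the segment without a jump, and $d(\gamma)$ is the probability of being killed. Writing $\mu f$ for $\int f\,d\mu$, the transition measure on $E_o$ is given by
$$Qf(\gamma)=\nu_\gamma(qf)+s(\gamma)f(y(\gamma)).\tag{2.1}$$
Any missing mass goes to a cost-free absorbing state. If $\eta>0$, then $d>0$ on $\Gamma_o$ and
$$Q1(\gamma)=\nu_\gamma(Z)+s(\gamma)=1-d(\gamma).\tag{2.2}$$

**LEMMA 2.1.** *The functions $B$, $t_f$, and $d$ are l.s.c. on $\Gamma$. If $\gamma_k\to\gamma$ in $\Gamma$, the following hold.*

(i) *$\liminf_k\nu^o_{\gamma_k}f\ge\nu^o_\gamma f$ for every l.s.c. $f\ge0$ on $E_o$.*

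(ii) *If $t_f(\gamma_k)\to t_f(\gamma)<\infty$, then $y(\gamma_k)\to y(\gamma)$ and $\sigma_{\gamma_k}(t_f(\gamma_k))\to\sigma_\gamma(t_f(\gamma))$.*

(iii) *If $s(\gamma)>0$, then $s$, $t_f$, and $y$ are continuous at $\gamma$.*

(iv) *If $\eta>0$ and $\liminf_k t_f(\gamma_k)>t_f(\gamma)$, then $\liminf_k d(\gamma_k)>d(\gamma)$.*

*Proof.* Suppose $B(\gamma_k)\to t_0<B(\gamma)$. Then $t_0\le\ell(\alpha)$. In case (a), $\xi_\gamma(t_0)$ is a point of $E$ and a limit of points of $E_\delta$. It therefore lies in $E_\delta$, a contradiction. In case (b), take $t\in(t_0,t_f(\gamma))$ if $t_0<\ell$, and $t=\ell$ otherwise. Then $\xi_{\gamma_k}(t)\in E_\delta$ for large $k$, which gives the same contradiction at time $t$. Hence $B$ and $t_f$ are l.s.c., and so is $d$ by Fatou's lemma. Part (iv) follows because the $\sigma_{\gamma_k}$ are bounded away from zero on bounded intervals.

For (i), first let $f$ be bounded and continuous, and fix $t_1<t_f(\gamma)$. Then $f(\xi_{\gamma_k})\sigma_{\gamma_k}\to f(\xi_\gamma)\sigma_\gamma$ in $L^1[0,t_1]$. By (H.3), $\lambda_{\gamma_k}\to\lambda_\gamma$ in the weak-star topology of $L^\infty[0,t_1]$. The integrals over $[0,t_1]$ therefore converge. Let $t_1\uparrow t_f(\gamma)$, and approximate a general $f$ from below.

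In (ii), the second limit follows from (H.3). The first is clear in case (a). In case (b), all the end points with $k$ large are values of the paths at one fixed finite time, so pointwise convergence suffices.

In (iii), $B(\gamma_k)\to\infty$ while the lengths converge to a finite limit. Thus $B(\gamma_k)=\infty$ eventually, and (ii) applies. $\square$

Assumptions (B.4) and (B.5) of [1] make $B:\Gamma\to[0,\infty]$ continuous. The first half of the next theorem extends [1, Theorem 2.1] by the same Fatou argument. The second half is its converse.

**THEOREM 2.2.** *Let $q$ be weakly continuous and let $\gamma\in\Gamma$. If $B$ is continuous at $\gamma$, then $Qf$ is l.s.c. at $\gamma$ for every l.s.c. $f\geq0$. If in addition $\eta>0$ or $Q1(\gamma)=1$, then $Q$ is weakly continuous at $\gamma$. Conversely, if $\eta>0$ and $Q$ is weakly continuous at $\gamma$, then $B$ is continuous at $\gamma$.*

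*Proof.* The function $qf$ is l.s.c. on $Z$. The interior, boundary, and continuation terms of (2.1) are handled by parts (i), (ii), and (iii) of Lemma 2.1, respectively. If $\eta>0$ or $Q1(\gamma)=1$, then $Q1$ is upper semicontinuous at $\gamma$. Weak continuity follows by considering $f$ and $1-f$ for continuous $0\le f\le1$.

For the converse, suppose $\gamma_k\to\gamma$ and $\lim B(\gamma_k)>B(\gamma)$. By (2.2) and Lemma 2.1(iv), $t_f(\gamma_k)\to t_f(\gamma)=B(\gamma)$. Hence $B(\gamma_k)=\infty$ eventually, $s(\gamma_k)\to\sigma_\gamma(B(\gamma))>0$, and the points $y(\gamma_k)\in E_o$ tend to a point of $E_\delta$. For large $n$, the sets $K_n=\{y(\gamma_k):k\ge n\}$ are closed in $E_o$, and they decrease to $\emptyset$. Yet the portmanteau theorem gives $Q(K_n\mid\gamma)\ge\sigma_\gamma(B(\gamma))$ for all such $n$. $\square$

To go beyond continuity of $Q$, we join segments together. Given $\omega=(x,\alpha^0,\alpha^1,\dots)\in E_o\times A^{\mathbb N}$, put $x^0=x$ and $\gamma^j=(x^j,\alpha^j)$, with $x^{j+1}=y(\gamma^j)$ as long as $s(\gamma^j)>0$. If $s(\gamma^j)=0$, then $j$ is the *last stage*, and later entries are ignored. We call $\omega$ a *route* if $\gamma^j\in\Gamma$ at each of its stages. Its *tail* from stage $j$ is the route $(x^j,\alpha^j,\alpha^{j+1},\dots)$.

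Let $\Omega$ be the set of routes and $\Omega_x$ the set of those starting at $x$. With sums taken over the stages of $\omega$, define
$$S_j(\omega)=\prod_{i<j}s(\gamma^i),\qquad \tau(\omega)=\sum_jt_f(\gamma^j),\qquad \nu_\omega=\sum_jS_j(\omega)\nu_{\gamma^j}.$$
Thus $\tau(\omega)\in(0,\infty]$ is the time at which the route reaches the boundary, and $\nu_\omega$ is the discounted law of the position of the first jump. We write $\nu^N_\omega$ for the sum over $j<N$, where $N\le\infty$.

**LEMMA 2.3.** *The set $\Omega$ is closed in $E_o\times A^{\mathbb N}$, and $\tau$ is l.s.c. Let $\omega_k\to\omega$ in $\Omega$, and let $j$ be a stage of $\omega$. Then $\omega_k$ has a stage $\gamma_k^j$ for large $k$, the tails from stage $j$ converge, and $S_j(\omega_k)\to S_j(\omega)$. If also $\tau(\omega_k)\to\tau(\omega)$ and $N_k\to\infty$, then*
$$\liminf_k\nu^{N_k}_{\omega_k}f\ge\nu_\omega f\quad\text{for every l.s.c. } f\ge0\text{ on }Z.\tag{2.3}$$

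*Proof.* Everything except (2.3) follows by induction on $j$ from the closedness of $\Gamma$ and Lemma 2.1. The interior terms of (2.3) are covered by Lemma 2.1(i) and Fatou's lemma for sums.

A boundary term is present in $\nu_\omega$ only if $\tau(\omega)<\infty$. In that case let $m$ be the last stage. The durations of the earlier stages converge, and $t_f$ is l.s.c. Hence $t_f(\gamma^m_k)\to t_f(\gamma^m)$, and the time spent by $\omega_k$ after stage $m$ tends to zero.

Along those $k$ for which $m$ is the last stage of $\omega_k$, the location and mass of the boundary atom converge by Lemma 2.1(ii). Along the remaining $k$, the pairs $\gamma_k^{m+1}$ converge to $(y(\gamma^m),\alpha^{m+1})\in\Gamma$, where $t_f=0$. Their durations tend to zero, so they are eventually below $\ell_0$, and these stages end on the boundary. Two applications of Lemma 2.1(ii) again give convergence of the atom. $\square$

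The two conditions of the main theorem are named after those of Schäl. Neither involves $q$ or the cost.

**(W)** $\tau:\Omega\to(0,\infty]$ is continuous.

**(S)** For each $x\in E_o$ and each Borel $K\subset Z$, the map $\omega\mapsto\nu_\omega(K)$ is continuous on $\Omega_x$.

*Remark.* Continuity of $B$ implies (W), as one sees by considering the last stage. For $\eta>0$, condition (S) holds for an arbitrary boundary if every $A_x$ is finite. It also holds if the actions in each $A_x$ differ only in their jump rates, since then $f$ need only be Borel in the proof of Lemma 2.1(i).

## 3. Optimal policies for lower semicontinuous costs

Let $g:\Gamma\to[0,\infty)$ be the expected cost of a stage. Call $(q,g)$ *regular* if $q$ is weakly continuous and $g$ is l.s.c. These are the assumptions placed on kernels and costs in [1].

Policies are universally measurable and may be randomized and history dependent. For $x\in E_o$, let $J_\Phi(x)$ be the expected total cost of the policy $\Phi$, and put $J^*=\inf_\Phi J_\Phi$. The dynamic programming algorithm is
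$$J_0=0,\qquad J_{k+1}=TJ_k,\qquad TJ(x)=\inf_{\alpha\in A_x}(g+QJ)(x,\alpha).$$

We use the following facts from [5, Lemma 7.30, Propositions 7.47, 7.48, and 9.8, Corollary 9.4.1]. Lower semianalyticity is preserved by finite minima, monotone limits, integration against Borel kernels, and infima over $A_x$. For Borel $Q$ and Borel $g\ge0$, the function $J^*$ is lower semianalytic and $J^*=TJ^*$. In particular, $J_k$ increases to a limit $J_\infty\le J^*$.

We also use the selection theorem of Brown and Purves [6, Corollary 1]. If a Borel subset of a product of Polish spaces has compact sections, and a Borel function on it is l.s.c. on each section, then a Borel selector attains the minimum on every nonempty section.

**THEOREM 3.1.** *Assume (H.1)–(H.3).*

(i) *Suppose that (W) holds and $\eta\ge0$, or that (S) holds and $\eta>0$. Then for every regular $(q,g)$:*

- *$J^*$ is Borel, and is l.s.c. under (W);*
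- *some Borel nonrandomized stationary policy is optimal from every $x\in E_o$;*
- *$J_k\uparrow J^*$;*
- *if $\alpha_k\in A_x$ and $(g+QJ_k)(x,\alpha_k)\le J_{k+1}(x)+\epsilon_k$ with $\epsilon_k\to0$, then every accumulation point of $(\alpha_k)$ attains the infimum in $TJ^*(x)$.*

(ii) *Suppose that $\eta>0$ and that both (W) and (S) fail. Then there are a regular $(q,g)$ with $g$ bounded and a state in $E_o$ from which no policy is optimal.*

(iii) *Suppose that $\eta>0$, that (S) holds, and that (W) fails. Then $J^*$ fails to be l.s.c. for some regular $(q,g)$ with $g$ bounded.*

Thus, for $\eta>0$, optimal policies exist for all regular data exactly when (W) or (S) holds. They exist together with an l.s.c. value function for all regular data exactly when (W) holds.

*Proof of part* (i). Under (W), let $\mathcal J$ be the class of l.s.c. functions $E_o\to[0,\infty]$. Under (S), let it be the class of universally measurable ones, and restrict every convergent sequence below to have a fixed initial state. Put
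$$H^N_J(\omega)=\sum_{j<N}S_j(\omega)g(\gamma^j)+\nu^N_\omega(qJ),\qquad H_J=H_J^\infty,\qquad RJ(x)=\inf_{\omega\in\Omega_x}H_J(\omega).$$
For $J\in\mathcal J$, $\omega_k\to\omega$, and $N_k\to\infty$, we claim that
$$\liminf_kH_J^{N_k}(\omega_k)\ge H_J(\omega).\tag{3.1}$$
For the cost terms this follows from Lemma 2.3 and Fatou's lemma. Under (W), the remaining term is covered by (2.3). Under (S), the measure $\nu_{\omega_k}-\nu_{\omega_k}^{N_k}$ has mass at most $\rho^{N_k}$, so $\nu^{N_k}_{\omega_k}\to\nu_\omega$ setwise. This gives the inequality for nonnegative Borel integrands. It extends to universally measurable integrands because only countably many measures are involved.

*Step 1: a stationary policy.* By (3.1) and the selection theorem, $R$ preserves the Borel members of $\mathcal J$. Under (W), the lower semicontinuity of $RJ$ uses the closedness of $\Omega$ and the compactness of $A^{\mathbb N}$.

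Let $V$ be the increasing limit of $V_n=R^n0$. The functions $H_{V_n}$ are l.s.c. on the compact set $\Omega_x$ and increase to $H_V$. Their minima therefore converge to that of $H_V$, so $V=RV$. Splitting off the first stage of a route now gives
$$H_V(\omega)\ge(g+QV)(\gamma^0).\tag{3.2}$$
Let $\phi(x)$ be the first action of a Borel minimizer of $H_V$ over $\Omega_x$. Then $(g+QV)(x,\phi(x))\le V(x)$, and iteration gives $J_\phi\le V$. Consequently,
$$J_\infty\le J^*\le J_\phi\le V.\tag{3.3}$$

*Step 2: convergence.* The iterates $J_n$ need not be l.s.c. under (W), so we use a lower relaxed limit in the manner of Barles and Perthame [3]. Let $L_n$ be the l.s.c. envelope of $J_n$ under (W), and let $L_n=J_n$ under (S). Put $L=\sup_nL_n\le J_\infty$.

Suppose $\gamma_k\to\gamma$ in $\Gamma_o$ and $n_k\to\infty$. We show that some route $\omega$ with first stage $\gamma$ satisfies
$$\liminf_k(g+QJ_{n_k})(\gamma_k)\ge H_L(\omega).\tag{3.4}$$
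Pass to a subsequence attaining the lower limit, and put $N_k=\lfloor n_k/2\rfloor$. Expand the continuation term of (2.1) repeatedly, using $J_n=TJ_{n-1}$ and nearly minimizing actions. Since $J_n$ increases with $n$, this produces a route $\omega_k$ with first stage $\gamma_k$ and
$$(g+QJ_{n_k})(\gamma_k)+1/k\ge H^{N_k}_{J_{n_k-N_k}}(\omega_k).$$
Along a further subsequence, $\omega_k$ converges to a route $\omega$. For fixed $i$, the right side is eventually at least $H^{N_k}_{L_i}(\omega_k)$. Apply (3.1) and let $i\to\infty$ to obtain (3.4).

Given $x$, choose $x_k\to x$ with $J_{k+1}(x_k)\le L(x)+1/k$, and choose actions within $1/k$ of the infimum in $TJ_k(x_k)$. Along a subsequence these actions converge, and (3.4) yields $L(x)\ge RL(x)$. By monotonicity, $L\ge R^n0$ for every $n$, so $L\ge V$. Hence equality holds throughout (3.3), and $L=V$. The assertion about accumulation points follows from (3.4) and (3.2). $\square$

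*Remark.* A nonnegative l.s.c. function $\chi$ on $Z$ may also be charged at each jump. The proof is unchanged, with $\chi+qJ$ in place of $qJ$. This covers boundary costs whose expected value per stage is not l.s.c.

From now on $\eta>0$. The idea behind necessity is as follows. A failure of (W) allows a discontinuity to be placed in the value function, and a failure of (S) allows a continuous kernel to pass it on to a choice of action. To carry this out, we use the familiar inverse method of prescribing values first and deducing the cost.

Fix $\bar x\in E_o$ and set
$$d_*=\min_{\alpha\in A_{\bar x}}d(\bar x,\alpha)>0,\qquad h=(1-\rho)d_*/2.$$
Let $q$ be weakly continuous with $q(\{\bar x\}\mid z)\ge1/2$ for all $z$. Suppose we are given finitely many convergent sequences $\gamma_k^i\to\gamma^i$ in $\Gamma_o$. We also allow one *escaping sequence* $\gamma'_k$ in $\Gamma_o$, meaning that it has no accumulation point in $\Gamma_o$ and that $\inf_kd(\gamma_k')>0$. None of these pairs may have state $\bar x$.

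Assign to each term and each limit a real *level*, at most 1. Let $u(\gamma)$ be the supremum of $0$ and the levels assigned to $\gamma$. Choose $M$ so that $Md\ge1$ at all these pairs, which is possible because $d$ is positive and l.s.c.

**LEMMA 3.2.** *There is a universally measurable $U:E_o\to[0,1]$ such that*
$$U(x)=\sup_{\alpha\in A_x}\max\{u(x,\alpha),QU(x,\alpha)\}\tag{3.5}$$
*and such that the following hold, with $g=Md-(u-QU)^+$ on $\Gamma_o$ and $g=0$ elsewhere.*

(i) *$qU\le1-h$ and $QU\le1-h$.*

(ii) *The cost $g$ is bounded, nonnegative, and Borel, and $J^*=M-U$. If the supremum in (3.5) is not attained at $x$, then no policy is optimal from $x$.*

(iii) *For a sequence $\gamma_k\to\gamma$, write*
$$\Delta[\gamma_k]=\liminf_k(Md+QU)(\gamma_k)-(Md+QU)(\gamma).$$
*Suppose that, for each $i$, the limit $\gamma^i$ is assigned level $b$, the terms $\gamma_k^i$ are assigned levels at most $b+e_i$, and $\Delta[\gamma_k^i]\ge e_i$. Then $g$ is l.s.c.*

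*Proof.* Iterating (3.5) from zero gives an increasing sequence. Its limit $U$ solves (3.5), and $-U$ is lower semianalytic.

If $0\le f\le1$ and $f(\bar x)\le1-d_*$, then $qf\le1-d_*/2$, and
$$Qf\le(1-s)(1-d_*/2)+s\le1-h.\tag{3.6}$$
Since $u$ vanishes at the state $\bar x$, (2.2) gives $U(\bar x)\le1-d_*$. This proves (i).

The cost $g$ differs from $Md$ only on a countable set, on which $Md\geq1$. It is therefore bounded, nonnegative, and Borel. By (2.2),
$$g+Q(M-U)=M-\max\{u,QU\},$$
so $M-U$ is a fixed point of $T$.

Apply (3.6) to $f=1-d_*I_{\{\bar x\}}$, which dominates $\sup_\alpha Q1(\cdot,\alpha)$. It shows that two stages are survived with probability at most $1-h$, so $J^*$ is bounded. It also shows that $T^2$ contracts the supremum distance between bounded lower semianalytic functions by the factor $1-h$. Hence $J^*=M-U$.

If the supremum is not attained at $x$, then $(g+QJ^*)(x,\alpha)>J^*(x)$ for every $\alpha\in A_x$. The cost of any policy is at least the average of the left side over its first action. This proves (ii).

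On $\Gamma_o$, the cost $g$ is the minimum of $Md$ and one further function for each sequence. On that sequence and its limit, this function equals $Md+QU$ minus the assigned level, the supremum of the levels being used if pairs coincide. Elsewhere it equals $+\infty$. Its lower semicontinuity needs checking only at the limit, where it follows from $\Delta[\gamma^i_k]\ge e_i$. There is nothing to check for an escaping sequence. Extension by zero to the closed set $\Gamma\setminus\Gamma_o$ preserves lower semicontinuity. $\square$

**LEMMA 3.3.** *Suppose $\omega_k\to\omega$ and $\lim_k\tau(\omega_k)>\tau(\omega)$. Let $m$ be the last stage of $\omega$, and put $\pi=\sigma_{\gamma^m}(B(\gamma^m))>0$. Along a subsequence, one of the following holds.*

(D.1) *$\liminf_kd(\gamma_k^m)>d(\gamma^m)$.*

(D.2) *$s(\gamma_k^m)\to\pi$, and $\gamma_k^{m+1}$ is an escaping sequence whose states tend to a point of $E_\delta$.*

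*In the construction of Lemma 3.2, take $M\ge2/(\liminf_kd(\gamma_k^m)-d(\gamma^m))$ under (D.1), and assign level 1 to $\gamma_k^{m+1}$ under (D.2). If $qU$ is l.s.c., then $\Delta[\gamma_k^m]\ge\pi h$.*

*Proof.* Since $\tau(\omega)<\infty$, the last stage exists and ends on the boundary. Pass to a subsequence along which $t_f(\gamma_k^m)$ converges in $[0,\infty]$. If the limit exceeds $t_f(\gamma^m)$, then Lemma 2.1(iv) gives (D.1), and $\Delta[\gamma_k^m]\ge2-1\ge\pi h$.

Otherwise, the time spent by $\omega_k$ after stage $m$ is eventually bounded away from zero. So is $t_f(\gamma_k^{m+1})$, because a stage shorter than $\ell_0$ is a last stage. By Lemma 2.1(ii), $s(\gamma_k^m)\to\pi$, and $\gamma_k^{m+1}$ converges in $\Gamma$ to a pair with state $y(\gamma^m)\in E_\delta$. Lemma 2.1(iv), applied at this pair, gives (D.2).

Now $U(y(\gamma_k^m))=1$, so
$$QU(\gamma^m_k)=\nu^o_{\gamma_k^m}(qU)+s(\gamma_k^m),\qquad QU(\gamma^m)\le\nu^o_{\gamma^m}(qU)+\pi(1-h).$$
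The conclusion follows from Lemma 2.1(i) and the lower semicontinuity of $d$. $\square$

*Proof of Theorem 3.1, parts* (ii) *and* (iii). We prove (ii) in four steps.

*Step 1: locating the discontinuity.* There are two cases.

*Case 1: $\tau$ is discontinuous on some $\Omega_x$.* Choose $\omega_k\to\omega$ in $\Omega_x$ as in Lemma 3.3, with the corresponding $m$ and $\pi$. Put $\kappa=1$.

*Case 2: $\tau$ is continuous on every $\Omega_x$.* Since (W) fails, Lemma 3.3 applies to some sequence of routes. Denote the resulting sequence of stage-$m$ pairs by $\tilde\gamma_k\to\tilde\gamma$, their states by $a_k\to a$, and the constant by $\pi$. If $a_k=a$ infinitely often, the tails from that stage would contradict continuity of $\tau$ on $\Omega_a$. We may therefore take the $a_k$ distinct and different from $a$.

Since (S) fails, there is a sequence $\omega_k\to\omega$ in some $\Omega_x$ along which $\nu_{\omega_k}$ does not converge setwise to $\nu_\omega$. By (2.2),
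$$1-\nu_\omega(Z)=\sum_jS_j(\omega)d(\gamma^j),$$
which is l.s.c. in $\omega$. Taking a complement if necessary, we find a Borel set $K$ with $\liminf_k\nu_{\omega_k}(K)<\nu_\omega(K)$. By inner regularity, the same inequality holds for some closed set $F\subset K$.

For each stage $j$ of $\omega$ other than the last, put $\mu_k^j=\nu_{\gamma_k^j}$. If $j$ is the last stage, let $\mu_k^j$ be the measure $\nu$ of the entire tail of $\omega_k$ from stage $j$. Since $\tau(\omega_k)\to\tau(\omega)$, Lemmas 2.1(i) and 2.3 give
$$\liminf_k\mu_k^jf\ge\nu_{\gamma^j}f\quad\text{for every l.s.c. }f\ge0\text{ on }Z.\tag{3.7}$$
If (3.7) also held for $f=I_F$ at every stage, Fatou's lemma would contradict the choice of $F$. So there are a stage $m$ and a number $\kappa\in(0,1]$ such that, along a subsequence,
$$\mu_k^m(F)\le\nu_{\gamma^m}(F)-\kappa.\tag{3.8}$$

In both cases we now normalize the routes. Pass to a subsequence so that, for each $j\le m$, the states $x_k^j$ are either all equal to $x^j$ or all distinct. Replace the routes by their tails from the largest $j\le m$ of the first kind, and renumber the stages. The routes then start at a common state $w$, and for each $1\le j\le m$ the states $x_k^j$ are distinct.

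If $m\ge1$, the pairs $\gamma_k^0$ are therefore distinct. If $m=0$, the equality $\gamma_k^0=\gamma^0$ would give $\tau(\omega_k)=\tau(\omega)$ in Case 1 and would contradict (3.8) in Case 2. So we may take the $\gamma_k^0$ distinct in that case too.

*Step 2: choosing the levels.* Because (W) fails, some path runs from $E_o$ to $E_\delta$, so $E_o$ is uncountable. Choose $\bar x$ different from the countably many states of all the routes selected above. With $h$ as before, put
$$\theta=\pi h/2,\qquad b=1-\theta,\qquad G=\theta\kappa/4,\qquad s_*=\min_{j<m}s(\gamma^j),$$
where $s_*=1$ if $m=0$. Define
$$e_j=\begin{cases}(1-\sqrt\rho)\,(G/4)\,(s_*/2)^{m-j},&0\le j\le m,\\[2pt] -(G/4)\,\rho^{-(j-m-1)/2},&j>m.\end{cases}$$
Let $N$ be the least $j\ge m$ such that $j$ is the last stage of $\omega$ or $e_j\le-1$. Assign levels as follows:

- level $b$ to $\gamma^0,\dots,\gamma^N$;
- level $b+e_0k/(k+1)$ to $\gamma_k^0$;
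- level $b+e_j$ to $\gamma_k^j$ for $1\le j\le N$;
- in Case 2, level $b$ to $\tilde\gamma$ and level $1=b+\theta$ to $\tilde\gamma_k$;
- level 1 to the escaping sequence of Lemma 3.3, if there is one.

Let $X=\{x^0,\dots,x^N\}$, with $a$ added in Case 2. Discard finitely many $k$ so that the finite set $X$ contains no $a_k$, no $x_k^j$ with $1\le j\le m$, and no state of the escaping sequence. Then
$$u(x,\alpha)<b+e_0\quad\text{for all }x\in X,\ \alpha\in A_x.\tag{3.9}$$

*Step 3: choosing the kernel.* In Case 1, let $q(\cdot\mid z)=\delta_{\bar x}$.

In Case 2, let $q=\frac12\delta_{\bar x}+\frac12q'$, where $q'(\cdot\mid z)=\delta_a$ for $z\in F$. Number the remaining $a_k$ from 1, and for $z\notin F$ put
$$q'(\cdot\mid z)=(k+1-t)\delta_{a_k}+(t-k)\delta_{a_{k+1}}\quad\text{when }t=1+\frac1{\operatorname{dist}_Z(z,F)}\in[k,k+1).$$
This kernel is weakly continuous because $a_k\to a$.

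Take $M$ large enough for Lemmas 3.2 and 3.3, and let $U$ and $g$ be given by Lemma 3.2. Since $QU\le1-h<b$, (3.9) gives
$$U\le b+e_0\quad\text{on }X.\tag{3.10}$$
The levels of $\gamma_k^0$ show that $U(w)=b+e_0$. By (3.9), the supremum in (3.5) is not attained at $w$. Hence no policy is optimal from $w$.

*Step 4: the cost is l.s.c.* In Case 1, $qU$ is constant. In Case 2, we have $U(a_k)=1$, so
$$qU=\tfrac12(1+U(\bar x))-\tfrac12(1-U(a))I_F,\qquad \tfrac12(1-U(a))\ge\tfrac12(\theta-e_0)\ge\theta/4.\tag{3.11}$$
In both cases $qU$ is l.s.c. In Case 2, Lemma 3.3 therefore gives $\Delta[\tilde\gamma_k]\ge\pi h\ge\theta$, as Lemma 3.2(iii) requires for this sequence. It remains to prove that $\Delta_j:=\Delta[\gamma_k^j]\ge e_j$ for $0\le j\le N$.

In Case 2, (3.7) with $f=1$, together with (3.8) and (3.11), gives
$$\liminf_k\mu_k^m(qU)\ge\nu_{\gamma^m}(qU)+G.\tag{3.12}$$

Let $j<N$. Then $j$ is not the last stage, and in Case 1 we have $j<m$. The assigned levels and (3.10) give $U(x_k^{j+1})\ge b+e_{j+1}$ and $U(x^{j+1})\le b+e_0$. By (2.1), Lemma 2.1, and (3.12),
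$$\Delta_j\ge G\,I\{j=m\}+s(\gamma^j)(e_{j+1}-e_0).$$
There are three possibilities.

- If $j<m$, then $e_0\le e_{j+1}/2$, so $\Delta_j\ge s_*e_{j+1}/2=e_j$.
- If $j=m$, then $\Delta_j\ge G-G/4-e_0\ge G/2\ge e_m$.
- If $j>m$, then $\Delta_j\ge\rho(e_{j+1}-e_0)=\sqrt\rho\,e_j-\rho e_0\ge e_j$, since $e_0\le(1-\sqrt\rho)|e_j|$.

Finally, let $j=N$. In Case 1, $N=m$, and Lemma 3.3 gives $\Delta_N\ge\pi h\ge e_m$. In Case 2, if $N$ is not the last stage, then $\Delta_N\ge-1\ge e_N$, because $d$ is l.s.c. and $0\le QU\le1$.

If $N$ is the last stage in Case 2, iterate the inequality $U(x)\ge QU(x,\alpha)\ge0$ along the tail of $\omega_k$. This gives $QU(\gamma_k^N)\ge\mu_k^N(qU)$, while $QU(\gamma^N)=\nu_{\gamma^N}(qU)$. By (3.7) and (3.12),
$$\Delta_N\ge G\,I\{N=m\}\ge e_N.$$
Lemma 3.2(iii) now shows that $g$ is l.s.c., which proves (ii).

For (iii), note that the construction in Case 1 used only the discontinuity of $\tau$ on some $\Omega_x$. By part (i), this is impossible under (S). We thus obtain $\tilde\gamma_k\to\tilde\gamma$ with states $a_k\ne a$, as in Case 2. Choose $\bar x$ and $b$ as in Step 2, and take $q(\cdot\mid z)=\delta_{\bar x}$. Assign level $b$ to $\tilde\gamma$. Assign level 1 to $\tilde\gamma_k$ and to the escaping sequence, if there is one, whose states we may assume to avoid $a$.

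By Lemmas 3.2 and 3.3, the resulting $(q,g)$ is regular, with $U(a)=b$ and $U(a_k)=1$. Hence $J^*(a_k)=M-1<M-b=J^*(a)$, and $J^*$ is not l.s.c. at $a$. $\square$

## 4. Capacity expansion with a minimum investment rate

In the model of Davis et al. [10], the state $(v,z)\in[0,C]\times\mathbb R$ records the amount invested in the current plant and the excess of capacity over demand. The boundary is $\{v=C\}$. Demand jumps occur at a constant rate $\lambda$ and reduce $z$. Completing a plant resets $v$ to zero and raises $z$ by a fixed amount. Costs are discounted at a rate $\eta>0$.

Optimal policies can fail to exist, because it may pay to stop arbitrarily close to completion [10]. The remedy in [1] is to require completion at full speed once the remaining investment falls below a threshold. We now determine how far such a requirement can be relaxed.

Let $c>0$ be the maximum investment rate. Let the minimum rate be an l.s.c. function $r:[0,C]\to[0,c]$ with $r(C)=0$. Fix $\ell\in(0,\infty]$. The actions are the paths $(a(t),0)$, where $a$ is nondecreasing, $c$-Lipschitz, and constant after time $\ell$, with $a(0)=0$. They carry the topology of locally uniform convergence. An action is available at $(v,z)$ if $v+a\le C$ and
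$$a(t_2)-a(t_1)\ge\int_{t_1}^{t_2}r(v+a(t))\,dt\quad\text{for all finite }0\le t_1\le t_2\le\ell.$$
The Arzelà–Ascoli theorem and Fatou's lemma give (H.1). Assumptions (H.2) and (H.3) are immediate.

**THEOREM 4.1.** *For this family of trajectories, optimal policies exist for all regular $(q,g)$ if and only if, for some $\beta\in(0,C)$,*
$$r>0\ \text{ on }[C-\beta,C)\qquad\text{and}\qquad\int_{C-\beta}^C\frac{dv}{r(v)}<\infty.\tag{4.1}$$
*In that case (W) holds, and so do all the conclusions of Theorem 3.1(i).*

*Proof.* Let $v_\omega(t)$ be the investment level along a route. Assume (4.1), and put $\Psi(v)=\int_v^Cdv'/r(v')$. Since $\dot v_\omega\ge r(v_\omega)$ almost everywhere before completion,
$$\tau(\omega)\le t+\Psi(v_\omega(t))\quad\text{whenever }v_\omega(t)\in[C-\beta,C).$$
Let $\omega_k\to\omega$ with $\tau(\omega)<\infty$. For $t<\tau(\omega)$ close to $\tau(\omega)$, we have $v_{\omega_k}(t)\to v_\omega(t)\in(C-\beta,C)$. Hence
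$$\limsup_k\tau(\omega_k)\le t+\Psi(v_\omega(t)).$$
The right side tends to $\tau(\omega)$ as $t\uparrow\tau(\omega)$. Since $\tau$ is l.s.c., (W) follows.

Suppose (4.1) fails. Starting from $(0,0)$, invest at rate $c$ up to the level $C-1/k$. If $r$ has a zero in $[C-1/k,C)$, continue to that zero and stop. Otherwise the integral of $1/r$ over this interval diverges, and investment at rate $r$ never reaches $C$.

Cutting these paths into segments gives routes $\omega_k$. They converge to the route $\omega$ that completes the plant at rate $c$. We have $\tau(\omega_k)=\infty>\tau(\omega)$ and $\nu_{\omega_k}(E_\delta)=0<\nu_\omega(E_\delta)$. Both (W) and (S) fail, and Theorem 3.1(ii) applies. $\square$

The kernels of the capacity expansion problem are weakly continuous. For an l.s.c. penalty $\psi\ge0$, its stage cost is
$$g=\psi(z)\int_0^{t_f}e^{-(\lambda+\eta)t}\,dt+\int_0^\infty e^{-(\lambda+\eta)t}\,da(t).$$
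The first term is l.s.c., and the second is continuous by integration by parts. Thus (4.1) gives an optimal stationary policy for this problem.

For example, $r(v)=c(1-v/C)^\vartheta$ with $\vartheta>0$ satisfies (4.1) exactly when $\vartheta<1$. The boundary may then be reached at zero speed, which transversality excludes. Moreover, if $c\ell<C$, then $B$ is discontinuous at the full-rate segment starting from $v=C-c\ell$. By Theorem 2.2, $Q$ is not weakly continuous there. The existence argument of [1] is then unavailable, yet the algorithm converges and an optimal policy exists.

## 5. Concluding remarks

Under (H.1)–(H.3) and discounting, no condition on the trajectories and jump rates weaker than "(W) or (S)" guarantees optimal policies for all regular kernels and costs.

The necessity statement concerns this whole class of data. A particular problem may have an optimal policy when both conditions fail, and the costs constructed in section 3 depend on the chosen segment as well as on the state. Without discounting, we have proved only that (W) is sufficient. We have not determined the exact condition in that case, for running costs that depend on the state alone, or for controlled jump kernels.
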